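# When Deep Jacobian Spectra Separate: Sharp Finite-Depth Corrections and Universality at Proportional Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Haas, Gatine, Cosse and Bouraoui showed that, at fixed width $n$, the expected log-singular values of a masked Gaussian product are affine in the depth $L$, up to a remainder that vanishes at an unspecified rate. We determine this remainder up to constant factors, for all widths and depths at once. For the sum of the top $k$ log-singular values it has order $\rho_k^L\log(1+(n/L)^{3/2})$, where $\rho_k<1$ is explicit. The affine law therefore holds exactly when $L/n\to\infty$. At the threshold $L\asymp n$, we prove that the rescaled spectrum converges to the edge of Brownian motion on the real general linear group, multiplied by an independent log-normal factor due to the gates. This limit holds for i.i.d. standardized weights $\xi$ if and only if $x^3\,\mathbb P(|\xi|>x)\to0$. To our knowledge, the convergence is new even for real Gaussian matrices without gates.

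## 1. Introduction

The Jacobian of a deep piecewise-linear network is a product of weight matrices and diagonal gates. As layers are added, a few singular directions come to carry almost all of its mass. How many layers does this take at a given width, and what does the spectrum look like while it happens?

Our starting point is Theorem 5.3 of Haas et al. (2026). For Gaussian weights and Bernoulli gates, they compute the Lyapunov exponents $\gamma_i$ of the product $J_L$ and find constants $d_k$ such that

$$\mathbb E\log(s_{1,L}\cdots s_{k,L})=L(\gamma_1+\dots+\gamma_k)+d_k+o(1).$$

Here the width is fixed and $L\to\infty$. The remainder has no rate, so the formula does not say whether a given network is deep enough. Its proof also needs rotation-invariant weights.

We strengthen this theorem in three ways. We (i) replace the $o(1)$ by matching upper and lower bounds, valid for every $n$ and $L$; (ii) identify the joint limit law of the top singular values when $L$ is proportional to $n$, where the affine formula breaks down; and (iii) find the necessary and sufficient condition on the weight distribution for this limit to hold. All three results come from applying $J_L$ to a few independent Gaussian vectors and recovering the spectrum from the Gram matrix of the images.

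## 2. Related Works

**Lyapunov exponents at finite depth.** The Gaussian Lyapunov spectrum and the triangular decomposition behind it go back to Newman (1986). Hanin and Paouris (2021) compare $s_1\cdots s_k$ with the volume of the image of a frame. This gives non-asymptotic estimates, with a loss of order $k\log(en/k)$ in the logarithm. Haas et al. (2026) identify the limit $d_k$ of the expected loss. We start from the same comparison and determine the order of the distance to this limit. Spherical functions are a classical tool for random walks on matrix groups, and decay of the form $L^{-3/2}\rho^L$ is familiar from local limit theorems (Bougerol, 1981). What we add is a reduction of the $k$-th gap to the hyperbolic plane that is uniform in the width.

**Depth proportional to width.** For complex Gaussian factors, the critical edge law was found by Liu, Wang and Wang (2023) and by Akemann, Burda and Kieburg (2020), who conjectured its universality. Ahn (2023) proved universality for a class of unitarily invariant complex factors and predicted a real analogue. For real factors, Ahn (2022) obtained limits of moments, and Liu and Zou (2026) proved GOE edge statistics for Gaussian products with $L=o(n)$. Both Liu and Zou (2026) and Huang and Hanin (2026) describe the real edge at $L\asymp n$ as unresolved. Theorem 6.2 determines it.

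**Non-Gaussian weights.** Hanin and Nica (2020) proved that the norm of the image of one vector under a masked product is asymptotically log-normal. Hanin and Jiang (2025) proved universality of the global singular value distribution and left local universality open. We settle it at the upper edge in the proportional regime. For a single matrix, the sharp condition for edge universality is $x^4\,\mathbb P(|\xi|>x)\to0$ (Lee and Yin, 2014; Ding and Yang, 2018). For our products the exponent is $3$.

**Gram matrices and corners.** Li, Nica and Roy (2022) derived a diffusion limit for the Gram matrix of finitely many inputs of a Gaussian network. That the finite corners of an invariant random matrix determine its largest eigenvalues is the principle of Olshanski and Vershik (1996). Assiotis and Mirsajjadi (2026) used consistency of corners to construct the edge limit of Brownian motion on $GL_N(\mathbb C)$. We combine these two ideas. Because the inputs are Gaussian, the weights need no invariance.

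## 3. Overview and Notations

Matrices are real, and $M_{i:j}=M_j\cdots M_i$. We write $\psi$ for the digamma function and $\chi_m$ for a chi variable with $m$ degrees of freedom, with $\chi_m=0$ for $m\le0$. Euclidean and Frobenius norms are written $|\cdot|$, and $\Rightarrow$ is convergence in law. The relation $f\asymp g$ means $cg\le f\le Cg$ for positive constants $c,C$.

Let $\mathcal S$ be the set of nonincreasing, nonnegative, summable sequences, with the $\ell^1$ distance. Finite spectra are padded with zeros.

**Setup.** Section 4 defines the model and the Gaussian probes.

**Finite-depth correction.** Section 5 states the two-sided estimate (Theorem 5.2).

**Proportional depth.** Section 6 states the limit theorem and its converse (Theorem 6.2).

**Applications.** Section 7 combines the two theorems and treats ReLU networks.

Appendix A lists the classical facts we use. Appendices B–D contain the proofs.

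## 4. Masked Products and Gaussian Probes

We use the model of Haas et al. (2026), and also allow $p=1$.

**Definition 4.1 (Masked product).** Let $0<p\le1$ and $1\le r\le n$. A *$p$-gate* is an $n\times n$ diagonal matrix with i.i.d. Bernoulli$(p)$ diagonal entries. Conditioning it on having rank at least $r$ gives an *$(r,p)$-gate*. Given independent gates $D_\ell$ and $n\times n$ weight matrices $W_\ell$, put

$$M_\ell=D_\ell W_\ell,\qquad J_L=M_{1:L},$$

and let $s_{1,L}\ge\dots\ge s_{n,L}$ be the singular values of $J_L$. We call $M_\ell$ an *$(r,p,\sigma)$-layer* when $D_\ell$ is an $(r,p)$-gate and $W_\ell$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries.

**Definition 4.2 (Separation ratio).** For $a\in\mathcal S$ with $a_k>0$, put

$$T_m(a)=\sum_{i\ge m}a_i,\qquad \theta_k(a)=\big(T_{k+1}(a)/a_k\big)^{1/2}.$$

For $a=(s_{i,L}^2)_i$ we write $\theta_{k,L}$. Note that $s_{k+1,L}/s_{k,L}\le\theta_{k,L}$.

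**Definition 4.3 (Probe matrix).** For $a\in\mathcal S$, put

$$Q_m(a)=\sum_i a_i\,g_ig_i^\top,$$

where the $g_i$ are i.i.d. standard Gaussian vectors in $\mathbb R^m$, independent of $a$.

**Remark 4.4.** Let $J$ be any random $n\times n$ matrix, with squared singular values $a$, and let $G$ be an independent $n\times m$ standard Gaussian matrix. By the SVD and the rotation invariance of $G$, the pair $(a,G^\top J^\top JG)$ has the law of $(a,Q_m(a))$.

## 5. The Finite-Depth Correction at Every Width

### 5.1 Terminology and statement

Consider i.i.d. $(r,p,\sigma)$-layers, and let $t$ be the rank of one gate. For $k\le r$, the constants of Haas et al. are

$$\gamma_k=\log(\sqrt2\sigma)+\tfrac12\mathbb E\,\psi\Big(\frac{t-k+1}2\Big),\qquad d_k=\frac12\sum_{j=1}^k\Big[\psi\Big(\frac{n-j+1}2\Big)-\psi\Big(\frac j2\Big)\Big].$$

They define $d_k$ as $-\mathbb E\log|\det\Omega^{k,k}|$, where $\Omega^{k,k}$ is a corner of a Haar orthogonal matrix. The QR decomposition of an $n\times k$ Gaussian matrix shows that the two expressions agree.

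**Definition 5.1.** The *remainder* $\Delta_k$ is defined by $\Delta_0=0$ and

$$\mathbb E\log(s_{1,L}\cdots s_{k,L})=L(\gamma_1+\dots+\gamma_k)+d_k-\Delta_k .$$

The *contraction rate* is

$$\rho_k=\mathbb E\left[\frac{\Gamma\big(\frac{t-k}2+\frac14\big)^2}{\Gamma\big(\frac{t-k}2\big)\,\Gamma\big(\frac{t-k+1}2\big)}\right],\qquad\text{with } 1/\Gamma(0)=0.$$

The expansion of Haas et al. amounts to $\Delta_k\to0$ at fixed $n$. Our first theorem gives the order of $\Delta_k$.

**Theorem 5.2.** *Fix $k\ge1$ and $0<p\le1$. For all $n>k$, $k\le r\le n$, $\sigma>0$ and $L\ge1$,*

$$\Delta_k\;\asymp\;\mathbb E\log(1+\theta_{k,L})\;\asymp\;\rho_k^{\,L}\,\log\Big(1+\Big(\frac nL\Big)^{3/2}\Big),\qquad -\log\rho_k\asymp\frac1n,$$

*with constants depending only on $k$ and $p$. If $r$ is fixed and $n\to\infty$, then $-\log\rho_k\sim1/(8np)$.*

The proof is in Appendix B.

**Remark 5.3 (Individual singular values).** Taking differences gives

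$$\mathbb E\Big[\frac1L\log s_{k,L}\Big]=\gamma_k+\frac{d_k-d_{k-1}}L-\frac{\Delta_k-\Delta_{k-1}}L .$$

The statement in Haas et al. prints $d_{k-1}-d_k$. The sign above is the one obtained in their appendix.

**Remark 5.4 (Alignment).** Fix a $k$-dimensional subspace $E$. Let $\Pi$ be the product of the cosines of the principal angles between $J_LE$ and the top-$k$ left singular subspace of $J_L$. Then $\Delta_k=-\mathbb E\log\Pi$ (see Appendix B.2). Depth scaling, spectral separation and this form of alignment thus set in at the same rate.

Three regimes can be read off Theorem 5.2.

**Corollary 5.5.** *Fix $k$ and $p$.*

1. *At fixed width, $\Delta_k$ has exact order $L^{-3/2}\rho_k^L$ as $L\to\infty$.*
2. *Along any sequence of widths and depths, $\Delta_k\to0$ if and only if $L/n\to\infty$.*
3. *For $L\le n$, we have $\Delta_k\asymp\log(2n/L)$.*

## 6. Universality at Proportional Depth

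We now study the threshold $L\asymp n$, without assuming Gaussian weights. Let $\xi$ have mean $0$ and variance $1$. In this section the $D_\ell$ are $p$-gates, and the entries of the $W_\ell$ are i.i.d. copies of $\xi/\sqrt{np}$. For fixed $r$, using $(r,p)$-gates instead changes the law of $J_L$ by $O(Le^{-cn})$ in total variation, so the results also hold for them.

**Definition 6.1.** Let $B$ be an $m\times m$ matrix of independent standard Brownian motions, and let $Y$ solve the Itô equation $dY=2^{-1/2}\,dB\,Y$ with $Y_0=I$. With one more independent Brownian motion $\beta$, put

$$\Xi_m(\tau)=e^{-m\tau/2}\,Y_\tau^\top Y_\tau,\qquad Z_p(\tau)=\exp\Big(\sqrt{1-p}\,\beta_\tau-\frac{(1-p)\tau}2\Big).$$

**Theorem 6.2.** *(a) For each $\tau>0$, the spectrum of $\Xi_m(\tau)/m$ converges in law in $\mathcal S$ as $m\to\infty$. The limit $\alpha(\tau)$ has all its entries positive almost surely. Its law is the only one on $\mathcal S$ for which $Q_m(\alpha(\tau))$ is distributed as $\Xi_m(\tau)$ for every $m$.*

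*(b) Fix $0<p\le1$. The following are equivalent.*

- *(i) $x^3\,\mathbb P(|\xi|>x)\to0$ as $x\to\infty$.*
- *(ii) Whenever $n\to\infty$ and $L/(np)$ tends to a limit $\tau\in(0,\infty)$,*
$$\Big(\frac{s_{i,L}^2}n\Big)_{i\ge1}\Rightarrow Z_p(\tau)\,\alpha(\tau)\quad\text{in }\mathcal S,$$
*where the two factors are independent.*
- *(iii) Statement (ii) holds for the coordinate $i=1$.*

The proof is in Appendix C.

**Remark 6.3 (Role of the gates).** In the limit, gating replaces the width by $np$ and multiplies all singular values by a common factor. Ratios of singular values therefore have the same limit as in an ungated network of width $np$.

**Remark 6.4 (The exponent 3).** The top singular value has order $\sqrt n$. One entry of size $x$ perturbs the product by a rank-one matrix of norm about $x/\sqrt n$, so it matters once $x$ is of order $n$. The number of entries is of order $n^3$, and condition (i) says that with high probability none of them is that large.

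## 7. Applications

The proofs for this section are in Appendix D. The first statement supplies the term that the affine formula misses at proportional depth.

**Proposition 7.1 (Crossover).** *There are functions $\Phi_k$, independent of $p$, $r$ and $\sigma$, with the following property. For $(r,p,\sigma)$-layers with $p$ and $r\ge k$ fixed, if $n\to\infty$ and $L/(np)\to\tau\in(0,\infty)$, then $\Delta_k\to\Phi_k(\tau)$. With constants depending only on $k$,*

$$\Phi_k(\tau)\asymp e^{-\tau/8}\log(1+\tau^{-3/2}).$$

Liu, Wang and Wang (2023) asked whether real Gaussian products pass from GOE to Gaussian statistics. The family $\alpha(\tau)$ realizes this transition. Part (b) below relies on the theorem of Liu and Zou (2026), which is used nowhere else.

**Proposition 7.2 (Endpoints).** *Fix $k$.*

*(a) As $\tau\to\infty$, the vector $\big((\log\alpha_i(\tau)+i\tau)/\sqrt{2\tau}\big)_{i\le k}$ converges in law to $\mathcal N(0,I_k)$.*

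*(b) As $\tau\to0$, the vector $\big(2^{1/3}\tau^{-2/3}(\alpha_i(\tau)/(e\tau)-1)\big)_{i\le k}$ converges in law to the $k$ largest points of the GOE Airy process.*

Finally, the gates may be those produced by an actual forward pass.

**Proposition 7.3 (ReLU networks).** *Let $\xi$ be symmetric and atomless, with variance $1$, and assume it satisfies (i). Consider a bias-free ReLU network of width $n$ and depth $L$, with i.i.d. weights distributed as $\xi\sqrt{2/n}$. Its Jacobian at any deterministic nonzero input satisfies (ii) with $p=1/2$.*

## 8. Discussion and Conclusion

At initialization, the top of a wide masked spectrum is governed by $\tau=L/(np)$. The affine depth law becomes accurate at rate $\tau^{-3/2}e^{-\tau/8}$. At finite $\tau$ the gaps remain random, and their law does not depend on the weight distribution as long as the tail condition holds.

Some questions remain. We have not tracked how the constants in Theorem 5.2 depend on $k$, so we say nothing about the bulk of the spectrum. Non-Gaussian weights are treated only at proportional depth. None of our statements concerns training.

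## Appendix A. Recollections on the hyperbolic plane and on martingales

### A.1 The hyperbolic plane

For $x\ge0$ and real $\nu$, the spherical function of the hyperbolic plane is

$$\varphi_\nu(x)=\frac1{2\pi}\int_0^{2\pi}(\cosh x+\sinh x\cos\omega)^{-1/2+i\nu}\,d\omega .$$

It satisfies $|\varphi_\nu|\le1$. The heat kernel $\mathsf k_u\ge0$ and the Green function are given by

$$\mathsf k_u(x)=\frac1{2\pi}\int_0^\infty e^{-(\nu^2+1/4)u}\varphi_\nu(x)\,\nu\tanh(\pi\nu)\,d\nu,\qquad 2\pi\int_0^\infty\mathsf k_u(x)\,du=\log\coth\frac x2 .\tag{1}$$

See Chavel (1984, Chapter X). We set all these functions to $0$ at $x=\infty$.

### A.2 Martingales

A sequence of square-integrable martingales is tight in Skorokhod space if its initial values are tight and the traces of its predictable brackets are tight with continuous limits (Jacod and Shiryaev, 2003, Theorem VI.4.13).

If an SDE has locally Lipschitz coefficients on an open set, then continuous solutions of its martingale problem are unique in law up to the exit time from any relatively compact open subset (Stroock and Varadhan, 1979).

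## Appendix B. Proof of Theorem 5.2

The first half compares several probe statistics with $\theta_k$ for a deterministic spectrum. The second half computes the mean of one of them exactly for the masked product. Unless stated otherwise, constants depend only on $k$ and $p$.

### B.1 First half: probing a fixed spectrum

Fix $a\in\mathcal S$ with $a_k>0$. Write $A=\operatorname{diag}(a)$, $T_m=T_m(a)$ and $\theta=\theta_k(a)$. Let $G$ have i.i.d. standard Gaussian entries, and let $\mathcal G_m$ be the $\sigma$-field generated by its first $m$ columns. When $m$ columns are in use, $g_i\in\mathbb R^m$ denotes their $i$-th row. Thus $Q_m(a)$ is the Gram matrix of the first $m$ columns of $A^{1/2}G$.

Let $R_m$ be the distance from the $m$-th column of $A^{1/2}G$ to the span of the previous ones.

**Lemma B.1.** *If $a_m>0$, then*

$$\mathbb E[R_m^{1/2}\mid\mathcal G_{m-1}]\ge c\,T_m^{1/4},\qquad \mathbb E R_m^{-1/2}\le C\,T_m^{-1/4},\qquad \mathbb ER_m^{1/2}\le C_mT_m^{1/4},$$

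*where $c,C$ are absolute and $C_m$ depends only on $m$.*

*Proof.* Let $P$ project onto the orthogonal complement of the first $m-1$ columns of $A^{1/2}G$, and let $a'$ be the spectrum of $A^{1/2}PA^{1/2}$. This operator differs from $A$ by one of rank at most $m-1$, so

$$a'_i\ge a_{i+m-1}.\tag{2}$$

Given $\mathcal G_{m-1}$, the variable $R_m^2$ is distributed as $\sum a_i'z_i^2\ge\sum a_{i+m-1}z_i^2$, with $z_i$ i.i.d. standard Gaussian. Apply Jensen's inequality, with weights $a_{i+m-1}/T_m$, to the functions $x^{1/4}$ and $x^{-1/4}$. This gives the first two bounds, with $c=\mathbb E|z_1|^{1/2}$ and $C=\mathbb E|z_1|^{-1/2}$.

For the third, let $v\in\mathbb R^m$ be a unit vector orthogonal to $g_1,\dots,g_{m-1}$. Up to sign, it is uniform on the sphere. We have $R_m\le|A^{1/2}Gv|/|v_m|$ and $\mathbb E[|A^{1/2}Gv|^2\mid v]=T_m$. So we may take $C_m=\mathbb E|v_m|^{-1/2}<\infty$. ∎

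In dimension $k$, split $Q_k(a)=H+H'$, where $H=\sum_{i\le k}a_ig_ig_i^\top$. Put

$$\phi_k(a)=\tfrac12\,\mathbb E\log\frac{\det(H+H')}{\det H}.$$

**Lemma B.2.** $\log(1+\theta)\le\phi_k(a)\le C\log(1+\theta)$.

*Proof.* Let $v$ be a unit vector orthogonal to $g_1,\dots,g_{k-1}$. The variables $z_i=\langle g_i,v\rangle$, $i\ge k$, are i.i.d. standard Gaussian, and

$$\frac{\det(H+H')}{\det H}\ge1+\frac{v^\top H'v}{v^\top Hv}=1+\frac{\sum_{i>k}a_iz_i^2}{a_kz_k^2}.$$

By concavity, $\phi_k(a)\ge\frac12\mathbb E\log(1+\theta^2z_{k+1}^2/z_k^2)$. Since $z_{k+1}/z_k$ is Cauchy, this equals $\log(1+\theta)$.

For the upper bound, put $H_0=\sum_{i\le k}g_ig_i^\top$. Then $H\succeq a_kH_0$ and $\mathbb EH'=T_{k+1}I$. Each diagonal entry of $H_0^{-1}$ is distributed as $z^{-2}$, with $z$ standard Gaussian. Concavity of $\log\det$ and Hadamard's inequality give

$$\phi_k(a)\le\tfrac12\mathbb E\log\det(I+\theta^2H_0^{-1})\le\tfrac k2\,\mathbb E\log(1+\theta^2/z^2).$$

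The last expectation is at most $(2\pi)^{-1/2}\int_{\mathbb R}\log(1+\theta^2/z^2)\,dz=\sqrt{2\pi}\,\theta$. For $\theta\ge1$ it is also at most $2\log\theta+\sqrt{2\pi}$. ∎

Now project columns $k$ and $k+1$ of $A^{1/2}G$ onto the orthogonal complement of the first $k-1$ columns. Let $b_1\ge b_2$ be the singular values of the resulting two-column matrix, and put

$$h=\log\frac{b_1+b_2}{b_1-b_2}.$$

**Lemma B.3.** $c\min(1,\theta)\le\mathbb Eh\le C\log(1+\theta)$.

*Proof.* If $a_{k+1}=0$, then $h=\theta=0$. Assume $a_{k+1}>0$.

We have $b_1b_2=R_kR_{k+1}$, and $b_1^2+b_2^2$ is a sum of two variables distributed as $R_k^2$. By Lemma B.1 and Markov's inequality, with probability at least $1/2$ we have simultaneously $R_k\ge cT_k^{1/2}$, $R_{k+1}\ge cT_{k+1}^{1/2}$ and $b_1\le CT_k^{1/2}$. Hence

$$\mathbb P\big(b_1\le CT_k^{1/2},\ b_2\ge cT_{k+1}^{1/2}\big)\ge\tfrac12 .\tag{3}$$

The lower bound follows, because $h\ge2b_2/b_1$ and $T_{k+1}/T_k=\theta^2/(1+\theta^2)$.

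For the upper bound, first let $k=1$ and view $g_i\in\mathbb R^2$ as a complex number. Then

$$b_1^2-b_2^2=\Big|\sum_ia_ig_i^2\Big|,\qquad b_1+b_2\le\sqrt{a_1}\,|g_1|+\Big(2\sum_{i\ge2}a_i|g_i|^2\Big)^{1/2},$$

the latter by the triangle inequality for the nuclear norm. By Jensen's formula, the average of $\log|\sum a_ig_i^2|$ over the argument of $g_1$ is at least $\log(a_1|g_1|^2)$. Since $h=2\log(b_1+b_2)-\log(b_1^2-b_2^2)$ and $\mathbb E|g_1|^{-1}=\sqrt{\pi/2}$,

$$\mathbb Eh\le2\,\mathbb E\log\Big(1+\frac{(2\sum_{i\ge2}a_i|g_i|^2)^{1/2}}{\sqrt{a_1}\,|g_1|}\Big)\le2\log\big(1+\sqrt{2\pi}\,\theta_1(a)\big).\tag{4}$$

For general $k$, condition on $\mathcal G_{k-1}$ and take $a'$ as in (2) with $m=k$. Then $(b_1,b_2)$ is distributed as the pair attached to $a'$ in the case $k=1$. By (2), $a_1'\ge a_k$. By (3) applied to $a'$, we have $T_2(a')^{1/2}\le C\,\mathbb E[b_2\mid\mathcal G_{k-1}]$. Hence $\mathbb E\,\theta_1(a')\le C\,\mathbb Eb_2/\sqrt{a_k}$.

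Let $v\in\mathbb R^{k+1}$ be a unit vector orthogonal to $g_1,\dots,g_k$. Then

$$b_2\le|A^{1/2}Gv|\,(v_k^2+v_{k+1}^2)^{-1/2}.$$

The last factor is integrable on the sphere, and $\mathbb E[|A^{1/2}Gv|^2\mid v]=T_{k+1}$. So $\mathbb Eb_2\le CT_{k+1}^{1/2}$, and $\mathbb E\,\theta_1(a')\le C\theta$. Apply (4) to $a'$ and use concavity to conclude. ∎

### B.2 Second half: averaging over the layers

Now let $a=(s_{i,L}^2)_i$, and let $G$ be an independent $n\times n$ Gaussian matrix. By Remark 4.4, we may compute $R_j$, $b_1$ and $b_2$ from the columns of $J_LG$. Let $t_\ell$ be the rank of $D_\ell$, and put $t_0=n$.

**Lemma B.4.** *The vector $(R_j)_{j\le n}$ is distributed as $\big(\sigma^L\prod_{\ell=0}^L\chi_{t_\ell-j+1}\big)_{j\le n}$, where all the chi variables are independent given the ranks.*

*Proof.* Condition on the gates. Take successive QR decompositions $G=F_0\mathsf T_0$ and $M_\ell F_{\ell-1}=F_\ell\mathsf T_\ell$, with nonnegative diagonals. The matrix $M_\ell F_{\ell-1}$ is independent of the past. It has $t_\ell$ Gaussian rows, and its other rows vanish. By Gram–Schmidt, the diagonal entries of $\mathsf T_\ell$ are independent and distributed as $\sigma\chi_{t_\ell-j+1}$. The same holds for $\mathsf T_0$, without the factor $\sigma$.

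Now $J_LG=F_L\mathsf T_L\cdots\mathsf T_0$. For $j\le\min_\ell t_\ell$, the length $R_j$ is the $j$-th diagonal entry of the triangular product. For larger $j$ both vanish, since $J_L$ has rank at most $\min_\ell t_\ell$. ∎

In particular $a_k>0$ almost surely. Since $\mathbb E\log\chi_m=\frac12(\log2+\psi(m/2))$,

$$\mathbb E\log(R_1\cdots R_k)=L(\gamma_1+\dots+\gamma_k)+\sum_{j\le k}\mathbb E\log\chi_{n-j+1}.$$

On the other hand, $(R_1\cdots R_k)^2=\det(H+H')$ and $\det H=a_1\cdots a_k\det H_0$, where $\frac12\mathbb E\log\det H_0=\sum_{j\le k}\mathbb E\log\chi_j$. Also $\phi_k(a)$ is bounded for fixed $n$, because $\theta_{k,L}^2\le n$. Comparing the two computations gives

$$\Delta_k=\mathbb E\,\phi_k(a).\tag{5}$$

With Lemma B.2, this proves the first comparison in Theorem 5.2. It also proves Remark 5.4. Indeed, $\det H/\det(H+H')=\Pi^2$ when $E$ is spanned by the first $k$ columns of $G$, and by right invariance of $J_L$ the law of $\Pi$ does not depend on $E$.

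Define $f_0=0$ and, for $m\ge1$,

$$f_m(\nu)=\mathbb E\chi_m^{1/2-i\nu}\;\mathbb E\chi_{m+1}^{-1/2+i\nu}=\frac{|\Gamma(\frac m2+\frac14+\frac{i\nu}2)|^2}{\Gamma(\frac m2)\Gamma(\frac{m+1}2)} .$$

Put $\rho(\nu)=\mathbb Ef_{t-k}(\nu)\ge0$, so that $\rho(0)=\rho_k$.

**Lemma B.5.** *We have the exact formula*

$$\mathbb Eh=\int_0^\infty\frac{\nu\tanh(\pi\nu)}{\nu^2+1/4}\,f_{n-k}(\nu)\,\rho(\nu)^L\,d\nu .$$

*Proof.* Put $x=\log(b_1/b_2)$, so that $h=\log\coth(x/2)$. Rotating columns $k$ and $k+1$ of $G$ among themselves preserves the law of $G$ and the values of $b_1,b_2$. So, given $x<\infty$, the ratio $R_k/R_{k+1}=R_k^2/(b_1b_2)$ is distributed as $\cosh x+\sinh x\cos\omega$, with $\omega$ uniform. If $x=\infty$, then $R_{k+1}=0$. By Lemma B.4,

$$\mathbb E\varphi_\nu(x)=\mathbb E(R_{k+1}/R_k)^{1/2-i\nu}=f_{n-k}(\nu)\rho(\nu)^L .$$

Take expectations in the first formula of (1), which is allowed because $|\varphi_\nu|\le1$. The resulting integrand is nonnegative, so we may integrate over $u$ by Tonelli's theorem. ∎

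**Lemma B.6.** *The claims of Theorem 5.2 about $-\log\rho_k$ hold, and $\mathbb Eh\asymp\rho_k^L\log(1+(n/L)^{3/2})$.*

*Proof.* For $m\ge1$, the quantity $-\log f_m(0)$ is a second difference of $\log\Gamma$ with step $1/4$. So it equals $\psi'(\zeta)/16$ for some $\zeta\in[\frac m2,\frac{m+1}2]$. From $1/\zeta\le\psi'(\zeta)\le1/\zeta+1/\zeta^2$ we get

$$\tfrac12\le f_m(0)\le e^{-1/(8(m+1))},\qquad 1-f_m(0)\le\frac C{m+1},\qquad 1-f_m(0)\sim\frac1{8m}\quad(m\to\infty).$$

Conditioning a binomial variable to be at least $r$ increases it stochastically. Hence

$$\mathbb E\frac1{t-k+1}\le(k+1)\,\mathbb E\frac1{t+1}\le\frac{k+1}{np}.\tag{6}$$

It follows that $1-C/n\le\rho_k\le e^{-1/(8n)}$. For the finitely many pairs $(n,r)$ with $n\le2C$, we have $\rho_k>0$ because $n>k$. Thus $\rho_k\ge c$ and $-\log\rho_k\asymp1/n$. For fixed $r$, we have $t/(np)\to1$ in probability, and $\mathbb P(t<np/2)$ is exponentially small. This gives $1-\rho_k\sim1/(8np)$.

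Next, the product formula for $\Gamma$ gives

$$\frac{f_m(\nu)}{f_m(0)}=\prod_{j\ge0}\Big(1+\frac{\nu^2}{(m+\frac12+2j)^2}\Big)^{-1}.$$

Since $\sum_j(m+\frac12+2j)^{-2}\le1/m$, this ratio is at least $e^{-\nu^2/m}$. For $m<n$, keeping the first $n$ factors shows that it is at most $(1+\nu^2/(9n^2))^{-n}$. Therefore

$$e^{-C\nu^2L/n}\le\Big(\frac{\rho(\nu)}{\rho_k}\Big)^L\le\Big(1+\frac{\nu^2L}{18n}\Big)^{-2}.$$

The left inequality is Jensen's inequality for the law of $t$ tilted by $f_{t-k}(0)/\rho_k\le C$, together with (6). The right one is Bernoulli's inequality with exponent $nL/2\ge1$.

Put $y=\sqrt{n/L}$, and note that $\nu\tanh(\pi\nu)/(\nu^2+\frac14)\asymp\nu^2/(1+\nu^3)$. On $[0,y]$ we have $f_{n-k}(\nu)\rho(\nu)^L\asymp\rho_k^L$. This part of the integral in Lemma B.5 is therefore comparable to $\rho_k^L\log(1+y^3)$. The rest is at most

$$C\rho_k^L\int_y^\infty\frac{\nu^2}{1+\nu^3}\,\frac{y^4}{\nu^4}\,d\nu\le C\rho_k^L\frac{y^3}{1+y^3}\le C\rho_k^L\log(1+y^3).\qquad∎$$

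The lower bound in Lemma B.3 does not see large values of $\theta$, so we control them separately.

**Lemma B.7.** *For every $m\ge k+2$,*

$$\mathbb P(1+\theta_{k,L}^2>2m)\le C\rho_k^L\,e^{-(m-k-1)L/(4n)}.$$

*Proof.* The event is empty if $m>n$. Otherwise it implies $T_m>T_k/2$, because $T_k\le ma_k+T_m$ and $T_k/a_k=1+\theta_{k,L}^2$. The first bound of Lemma B.1 at index $m$, and the third at index $k$, give

$$\mathbb E[(R_m/R_k)^{1/2}\mid a]\ge cT_m^{1/4}\,\mathbb E[R_k^{-1/2}\mid a]\ge c\,(T_m/T_k)^{1/4},$$

with $c$ independent of $m$. So the probability is at most $C\,\mathbb E(R_m/R_k)^{1/2}$.

By Lemma B.4, this expectation factors over the layers. Given $t_\ell$, put $j=t_\ell-k$ and $j'=j-(m-k-1)$. The factor is $\mathbb E\chi_{j'}^{1/2}\,\mathbb E\chi_{j+1}^{-1/2}$, which vanishes if $j'\le0$. If $j'\ge1$, then $\chi_{j'}^2$ is distributed as $\chi_j^2$ times an independent beta variable of mean $j'/j$. By Jensen's inequality, the factor is at most

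$$(j'/j)^{1/4}f_j(0)\le e^{-(m-k-1)/(4n)}f_j(0).$$

Average over the ranks, and bound the factor $\ell=0$ by $1$. ∎

*End of the proof of Theorem 5.2.* The lower bound on $\mathbb E\log(1+\theta_{k,L})$ follows from Lemmas B.3 and B.6. For the upper bound, note that every $\theta\ge0$ satisfies

$$\log(1+\theta)\le C\min(1,\theta)+\sum_{m\ge k+2}\frac1m\mathbf 1\{1+\theta^2>2m\}.$$

Lemmas B.3 and B.7 then give

$$\mathbb E\log(1+\theta_{k,L})\le C\,\mathbb Eh+C\rho_k^L\sum_{j\ge1}\frac{e^{-jL/(4n)}}j=C\,\mathbb Eh+C\rho_k^L\log\Big(1+\frac1{e^{L/(4n)}-1}\Big).$$

We conclude with Lemma B.6 and the inequality $e^u-1\ge u^{3/2}$ for $u\ge0$. ∎

## Appendix C. Proof of Theorem 6.2

### C.1 A statement about probes

We first allow the law of $\xi$ to depend on $n$.

**Proposition C.1.** *Suppose that $\xi$ has mean $0$, variance $1$ and fourth moment $\mu=o(n)$. If $L/(np)\to\tau\in(0,\infty)$, then for every $m$,*

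$$Q_m\big((s_{i,L}^2/n)_i\big)\Rightarrow Z_p(\tau)\,\Xi_m(\tau).$$

*Proof.* Let $G$ be an independent $n\times m$ Gaussian matrix. Put $X_\ell=J_\ell G/\sqrt n$ and $V_\ell=X_\ell^\top X_\ell$. By Remark 4.4, it suffices to show that the process $u\mapsto V_{\lfloor npu\rfloor}$ converges in law to the continuous process $Z_p\Xi_m$. Note that $V_0\to I$ in probability. We work on a range $\ell\le\tau_0np$, and constants may depend on $\tau_0$, $m$ and $p$.

*Step 1: one layer.* Let $X$ be a deterministic $n\times m$ matrix with rows $x_j$. Put $V=X^\top X$ and $\epsilon(X)=\mu\sum_j|x_j|^4$. Applying one layer, with gate entries $\eta_i$, changes $V$ by

$$\delta V=\frac1n\sum_{i=1}^n\Big(\frac{\eta_i}p\,y_iy_i^\top-V\Big),\qquad y_i=\sum_j\xi_{ij}x_j .$$

The summands are i.i.d. and centered, so $(V_\ell)$ is a martingale. For symmetric $\Theta$, expanding the fourth moments of $y_1$ gives

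$$np\operatorname{Var}\big(\operatorname{tr}(\Theta\,\delta V)\big)=\underbrace{2\operatorname{tr}(\Theta V\Theta V)+(1-p)(\operatorname{tr}\Theta V)^2}_{\mathcal C_V(\Theta)}+(\mu-3)\sum_j(x_j^\top\Theta x_j)^2 .\tag{7}$$

Since $\mu\ge1$, the last term is at most $2|\Theta|^2\epsilon(X)$ in absolute value.

*Step 2: delocalization.* Fix one column $w_\ell$ of $X_\ell$. Put $u_\ell=\mathbb E|w_\ell|^4$ and $q_\ell=\mathbb E\sum_jw_{\ell,j}^4$. Then $1\le u_0\le3$ and $q_0=3/n$. The expansion of Step 1 gives

$$q_\ell\le\frac{3u_{\ell-1}+\mu q_{\ell-1}}{np},\qquad u_{\ell-1}\le u_\ell\le u_{\ell-1}+q_\ell .$$

For large $n$ we have $\mu\le np/2$. Induction then gives $q_\ell\le6u_{\ell-1}/(np)$, and so $u_\ell\le3e^{6\tau_0}$. With Doob's inequality,

$$\max_\ell\mathbb E\,\epsilon(X_\ell)\le C\mu/n\to0,\qquad\mathbb P\big(\max_\ell|V_\ell|>K\big)\le C/K^2.\tag{8}$$

*Step 3: Lindeberg condition.* Put $\Lambda(X)=n\,\mathbb E[|\delta V|^2\min(1,|\delta V|)]$. We claim that $\Lambda(X)\to0$ along any deterministic sequence with $V$ bounded and $\epsilon(X)\to0$.

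We may assume that $V$ converges. By Lyapunov's central limit theorem, $y_1$ converges in law to a Gaussian vector. By the expansion of Step 1, $\mathbb E|y_1|^4$ converges to the corresponding Gaussian moment. So $|y_1|^4$ is uniformly integrable, and the summands of $\delta V$ are uniformly square integrable.

Split each summand into a centered bounded part and a centered part of small variance. After summing and dividing by $\sqrt n$, the first part has bounded fourth moment and the second still has small variance. Hence $n|\delta V|^2$ is uniformly integrable. Since $\delta V\to0$ in probability, the claim follows.

The claim makes $\Lambda$ uniformly small on $\{|V|\le K,\ \epsilon\le\sqrt{\mu/n}\}$. Also $\Lambda\le C(|V|^2+\epsilon)$ everywhere, by (7). Together with (8), this gives, for every $K$,

$$\max_\ell\mathbb E\big[\Lambda(X_\ell)\,\mathbf 1\{|V_\ell|\le K\}\big]\to0.\tag{9}$$

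*Step 4: the limit.* By (7), the trace of the predictable bracket grows by at most $C(|V_\ell|^2+\epsilon(X_\ell))/n$ per step. So (8) and Appendix A.2 give tightness. By (8) and (9), the largest jump tends to $0$ in probability, so every limit is continuous.

Let $\mathcal A$ be the driftless diffusion operator with covariance form $\mathcal C_V$. For smooth compactly supported $f$, Taylor's formula and (7) give

$$\Big|\mathbb E[f(V_{\ell+1})-f(V_\ell)\mid X_0,\dots,X_\ell]-\frac{\mathcal Af(V_\ell)}{np}\Big|\le\frac{C_f}n\big(\Lambda(X_\ell)+\epsilon(X_\ell)\big).$$

Summed until $|V_\ell|$ first exceeds $K$, these errors tend to $0$ in $L^1$. Since $f$ and $\mathcal Af$ are bounded, removing the stopping costs $O(K^{-2})$. Letting $K\to\infty$, we see that every limit solves the martingale problem for $\mathcal A$ started at $I$.

On positive definite matrices, $\mathcal A$ is the generator of

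$$dV=2^{-1/2}\,V^{1/2}(dB+dB^\top)V^{1/2}+\sqrt{1-p}\;V\,d\beta,$$

whose coefficients are locally Lipschitz. Itô's formula gives

$$d\Xi_m=2^{-1/2}e^{-mu/2}\,Y^\top(dB+dB^\top)Y .$$

So $Z_p\Xi_m$ solves the same martingale problem. It stays positive definite, since $Y$ solves a linear SDE and is invertible at all times. By Appendix A.2, it is the only possible limit. ∎

Itô's formula also gives

$$\log\det\Xi_m(\tau)\sim\mathcal N\big(-m(m+1)\tau/2,\;2m\tau\big).\tag{10}$$

### C.2 From probes to singular values

The next lemma is a version of the Olshanski–Vershik correspondence. Its determinant condition prevents mass from escaping into many small eigenvalues.

**Lemma C.2.** *Let $a^{(n)}$ be random elements of $\mathcal S$ with $\mathbb E\,T_1(a^{(n)})\le1$. Suppose that for each $m$, $Q_m(a^{(n)})\Rightarrow V^{(m)}$, where $V^{(m)}$ is almost surely positive definite. Suppose also that $(\det V^{(m)})^{1/m}\to0$ in probability as $m\to\infty$.*

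*Then $a^{(n)}\Rightarrow a$ in $\mathcal S$, where almost surely all $a_i>0$. The law of $a$ is the only one for which $Q_m(a)$ is distributed as $V^{(m)}$ for all $m$. It is also the limit law of the spectrum of $V^{(m)}/m$.*

*Proof.* The vectors $(T_1(a^{(n)}),a_1^{(n)},a_2^{(n)},\dots)$ are tight in the product topology. Pass to a subsequence and use Skorokhod's representation, so that they converge almost surely to $(S,a_1,a_2,\dots)$. By Fatou's lemma, $\kappa=S-\sum a_i\ge0$. Write

$$Q_m(a^{(n)})=T_1(a^{(n)})\,I+\sum_ia_i^{(n)}(g_ig_i^\top-I).$$

Given $a^{(n)}$, the part of the sum with $i>j$ has second moment at most $C_m\sum_{i>j}(a_i^{(n)})^2\le C_mT_1(a^{(n)})^2/j$. We may therefore pass to the limit term by term. This shows that $V^{(m)}$ is distributed as $\kappa I+Q_m(a)$.

In particular, $(\det V^{(m)})^{1/m}$ stochastically dominates $\kappa$ for every $m$, so $\kappa=0$. By Scheffé's lemma, $a^{(n)}\to a$ in $\ell^1$. Since $Q_m(a)$ is nonsingular, $a_m>0$.

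It remains to identify the law. For any fixed $a\in\mathcal S$, the nonzero eigenvalues of $m^{-1}\sum_{i\le j}a_ig_ig_i^\top$ are those of the matrix $(\sqrt{a_ia_{i'}}\langle g_i,g_{i'}\rangle/m)_{i,i'\le j}$. This matrix tends to $\operatorname{diag}(a_1,\dots,a_j)$ as $m\to\infty$. The remaining terms form a positive semidefinite matrix of expected trace $T_{j+1}(a)$. Adding such a matrix moves the ordered spectrum in $\ell^1$ by exactly its trace.

Hence the spectrum of $Q_m(a)/m$ tends to $a$ in probability. So the laws of the $Q_m(a)$ determine that of $a$, and all subsequential limits agree. ∎

We apply the lemma to $a^{(n)}=(s_{i,L}^2/n)_i$. Since $\mathbb E[M_\ell^\top M_\ell]=I$, we have $\mathbb E|J_L|^2=n$. The other hypotheses follow from Proposition C.1 and (10).

Taking Gaussian weights and $p=1$ proves Theorem 6.2(a). For general $p$, the matrix $Q_m(Z_p(\tau)\alpha(\tau))$ is distributed as $Z_p(\tau)\Xi_m(\tau)$. So the convergence in (ii) holds whenever $\mathbb E\xi^4=o(n)$.

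### C.3 The tail condition is sufficient

Assume (i), and put $\delta_n=n^{-1}+\sup_{x\ge n}x^3\,\mathbb P(|\xi|>x)$, which tends to $0$. On an enlarged probability space, choose an event $\mathcal E\supset\{|\xi|>n\}$ of probability $\delta_nn^{-3}$. Then

$$\mathbb E[\xi^2\mathbf 1_{\mathcal E}]\le n^2\,\mathbb P(\mathcal E)+\int_n^\infty2x\,\mathbb P(|\xi|>x)\,dx\le3\delta_n/n .$$

In particular, $\mathbb E[\xi\mid\mathcal E]^2\le3n^2$. Let $\tilde\xi$ equal $\mathbb E[\xi\mid\mathcal E]$ on $\mathcal E$, and $\xi$ elsewhere. It is centered, its variance $v_n$ lies in $[1-3\delta_n/n,\,1]$, and

$$\mathbb E\tilde\xi^4\le\int_0^n4x^3\,\mathbb P(|\xi|>x)\,dx+9n\delta_n=o(n).$$

By Appendix C.2, the convergence in (ii) holds for the weights $\tilde\xi/\sqrt{v_n}$. Since $v_n^L\to1$, it holds for $\tilde\xi$ too. Modify all the entries independently in this way. The two products then differ with probability at most $n^2L\,\delta_nn^{-3}\to0$. This proves (i)⇒(ii), and (ii)⇒(iii) is immediate.

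### C.4 The tail condition is necessary

Assume that (iii) holds and (i) fails. Then there are $\kappa>0$ and a sequence $x\to\infty$ along which $\mathbb P(|\xi|>x)\ge\kappa x^{-3}$. We take $L=n$, so that $\tau=1/p$.

Let $s_\infty=(Z_p(\tau)\alpha_1(\tau))^{1/2}$ be the limit of $s_{1,L}/\sqrt n$. We have $\alpha_1\le\mathbb E[Q_1(\alpha)\mid\alpha]$, and $Q_1(\alpha)$ is log-normal. Hence $\mathbb Es_\infty^4<\infty$. We show that large entries contradict this.

*Step 1: the effect of one entry.* Let $e=(\ell,i,j)$ index an entry of $W_\ell$, with $n/3\le\ell\le2n/3$. Let $J^e$ be the product with that entry set to $0$. With $\mathbf e_i$ the standard basis vectors,

$$J_L=J^e+\frac{\xi_e}{\sqrt{np}}\,\mathbf u\mathbf v^\top,\qquad \mathbf u=M_{\ell+1:L}D_\ell\mathbf e_i,\qquad\mathbf v=M_{1:\ell-1}^\top\mathbf e_j .$$

We claim that there is $c_0>0$ such that $\mathbb P(|\mathbf u|\ge c_0,\ |\mathbf v|\ge c_0)\ge2c_0$, for all large $n$ and all such $e$. Two facts are needed.

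First, there is $c>0$ such that $\mathbb P(s_{1,L'}\ge c\sqrt n)\ge1/2$ for all large $n$ and all $n/4\le L'\le n$. Otherwise, a subsequence along which $L'/n$ converges would contradict (iii) and the positivity of $\alpha_1$.

Second, let $\zeta_1,\zeta_2,\dots$ be i.i.d. and centered, with finite nonzero variance, and let $w$ be a unit vector. The Marcinkiewicz–Zygmund and Jensen inequalities give

$$\mathbb E\Big|\sum_d w_d\zeta_d\Big|\ge c\,\mathbb E\Big(\sum_d w_d^2\zeta_d^2\Big)^{1/2}\ge c\,\mathbb E|\zeta_1| .$$

By the Paley–Zygmund inequality, $\mathbb P(|\sum w_d\zeta_d|\ge c')\ge c'$ for some $c'>0$ independent of $w$.

Now let $w$ be a top right singular vector of $M_{\ell+2:L}$, and $w'$ a top left singular vector of $M_{1:\ell-2}$. On the event $(D_\ell)_{ii}=(D_{\ell-1})_{jj}=1$,

$$|\mathbf u|\ge s_1(M_{\ell+2:L})\,|\langle w,M_{\ell+1}\mathbf e_i\rangle|,\qquad|\mathbf v|\ge s_1(M_{1:\ell-2})\,|\langle w',W_{\ell-1}^\top\mathbf e_j\rangle| .$$

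The vectors $\sqrt n\,M_{\ell+1}\mathbf e_i$ and $\sqrt n\,W_{\ell-1}^\top\mathbf e_j$ have i.i.d. centered entries, with laws that do not depend on $n$. The claim follows from the two facts and independence.

Next, $J^e$ is the conditional expectation of $J_L$ given all the variables except $\xi_e$. So $\mathbb E|J^e|^2\le n$. By Markov's inequality, the event

$$\mathcal E_e=\big\{|\mathbf u|\ge c_0,\ |\mathbf v|\ge c_0,\ |J^e|\le\sqrt{n/c_0}\big\}$$

has probability at least $c_0$. It is independent of $\xi_e$.

*Step 2: counting large entries.* Fix a large $\lambda$, and take $n=\lfloor x/\lambda\rfloor$. Using extra randomness, mark each of the $N\sim n^3/3$ entries $e$ independently with probability $q=\kappa x^{-3}$, in such a way that marked entries satisfy $|\xi_e|>x$. Then $Nq\to\kappa/(3\lambda^3)$, which is less than $c_0/2$ for large $\lambda$.

The events "$\mathcal E_e$ holds and $e$ is the only marked entry" are disjoint. Each has probability at least $q(c_0-Nq)$. On each of them,

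$$s_{1,L}/\sqrt n\ge c_0^2\lambda-c_0^{-1/2}.$$

By (iii) and the portmanteau theorem, for all large $\lambda$,

$$\mathbb P\big(s_\infty\ge c_0^2\lambda-c_0^{-1/2}\big)\ge\frac{c_0\kappa}{6\lambda^3}.$$

This contradicts $\mathbb Es_\infty^4<\infty$, and completes the proof of Theorem 6.2. ∎

## Appendix D. Proofs of the applications

### D.1 Proof of Proposition 7.1

Put $\Phi_k(\tau)=\mathbb E\,\phi_k(\alpha(\tau))$. By (5), $\Delta_k$ is the mean of $\frac12\log(\det(H+H')/\det H)$. This variable is unchanged when $a$ is multiplied by a positive scalar, so neither $\sigma$ nor $Z_p$ affects it. Convergence of $a$ in $\ell^1$ implies convergence of $(H,H')$ in probability. By Theorem 6.2, the variable therefore converges in law to its analogue for $\alpha(\tau)$.

Put $U=\operatorname{tr}H'/T_{k+1}$, with $U=0$ if $T_{k+1}=0$, so that $\mathbb EU\le k$. The variable is nonnegative and at most

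$$\tfrac k2\big[\log(1+\theta_{k,L}^2)+\log(1+U)+\log(1+\operatorname{tr}H_0^{-1})\big].$$

All three terms are bounded in $L^2$, the first by Lemma B.7. So the means converge. The estimate on $\Phi_k$ follows by passing to the limit in Theorem 5.2 with $p=1$. ∎

### D.2 Proof of Proposition 7.2

Take Gaussian weights, $p=1$ and $a=(s_{i,L}^2/n)_i$.

(a) By Lemma B.4, the variables $\log R_i^2$ are independent. Each is a sum of $L+1$ independent copies of $\log(\chi_{n-i+1}^2/n)$, which has mean $-i/n+O(n^{-2})$, variance $2/n+O(n^{-2})$ and centered fourth moment $O(n^{-2})$. Let $n\to\infty$ with $L/n\to\tau$. By the central limit theorem and Theorem 6.2, the variables $\log R_i^2$ attached to $\alpha(\tau)$ are independent, with laws $\mathcal N(-i\tau,2\tau)$.

By Lemma B.1, $\log(R_i^2/T_i)$ is tight, uniformly in $\tau$. By Lemma B.2 and Proposition 7.1, $T_i/\alpha_i=1+\theta_i^2\to1$ in probability as $\tau\to\infty$. So $\log\alpha_i-\log R_i^2$ stays tight, which proves (a).

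(b) Put $\lambda_L=(L+1)^{L+1}/L^L$. Theorem 1.2 of Liu and Zou (2026) states that, if $n\to\infty$ and $L/n\to0$, then

$$\Big(\frac{2(L+1)}L\Big)^{1/3}\Big(\frac nL\Big)^{2/3}\Big(\frac{s_{i,L}^2}{\lambda_L}-1\Big)_{i\le k}$$

converges in law to the $k$ largest points of the GOE Airy process. If instead $L=\lfloor\tau n\rfloor$ with $\tau$ fixed, then $\lambda_L\sim eL$, and by Theorem 6.2 the same vector converges in law to the one in (b).

Given $\tau_j\to0$, choose $n_j\ge j/\tau_j$ so large that these two laws are within Prokhorov distance $1/j$. Then apply the theorem of Liu and Zou along $(n_j,\lfloor\tau_jn_j\rfloor)$. ∎

### D.3 Proof of Proposition 7.3

We use the sign-flip argument of Hanin and Nica (2020). Let $\Sigma_1,\dots,\Sigma_L$ be independent diagonal matrices of uniform signs, and let $\Sigma_0=I$. By symmetry, the weights $\Sigma_\ell W_\ell\Sigma_{\ell-1}$ have the same joint law as the $W_\ell$. If $D_\ell$ are the activation patterns of the network with these weights, its Jacobian is

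$$\Sigma_LD_LW_L\cdots D_1W_1 .$$

Condition on all the weight matrices $W_1,\dots,W_L$ and on $\Sigma_1,\dots,\Sigma_{\ell-1}$. If the input to layer $\ell$ is nonzero, then almost surely no preactivation vanishes, because $\xi$ is atomless. The signs of the preactivations are then uniform, so $D_\ell$ is a $\frac12$-gate.

The patterns can therefore be coupled with i.i.d. $\frac12$-gates, independent of the $W_\ell$, until the first gate that is identically zero. Such a gate occurs with probability at most $L2^{-n}\to0$. Since $\Sigma_L$ is orthogonal, Theorem 6.2 applies. ∎
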